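# Deterministic Identification Over Poisson Channels With Finite-State Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic identification (DI) over the discrete-time Poisson channel, with positive dark current and with peak and average power constraints, is studied for a receiver that cannot store the channel output. The receiver reads the $n$ counts once and keeps one of $S$ states. Its clock and its read-only transition tables are not counted as memory. In the usual scale $2^{(n\log n)R}$, the capacity is shown to be zero if $S=o(\log n)$, and to equal $\min\{\frac{1+s}{3},\frac12\}$ if $S=n^{s+o(1)}$ and $S/\log n\to\infty$. For every fixed $S\ge2$, the code size is still super-exponential, in the scale $2^{(n\log\log n)R}$. If the tables may be drawn at random before the transmission, the capacity in this scale is exactly $S-1$, and the logarithm of the optimal code size is determined up to $O(n)$. With nonrandom tables, the capacity lies between $1$ and $S-1$.

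## I. Introduction

In message transmission, the receiver has to reproduce the message. In identification [2], it only has to decide whether one message of its own choice was sent. This suits molecular communication (MC), where a nano-device often waits for a single command and ignores all others.

With a randomized encoder, the number of identifiable messages is doubly exponential in the block length $n$ [2]. With a deterministic encoder and finite alphabets, it is exponential [3]. Salariseddigh, Pereg, Boche, Deppe and Schober [1] found that deterministic identification (DI) over the Poisson channel has the intermediate scale $2^{(n\log n)R}$. The capacity in this scale is now known to be $\frac12$ [4], [7].

The encoder in [1] is deterministic because a nano-transmitter is a very simple device. The receiver is a device of the same kind, yet it is allowed to evaluate an arbitrary function of $n$ molecule counts. Its answer is a single bit, so there is no obvious lower limit on the memory that it needs. We therefore ask: *how many messages can be identified by a receiver with only $S$ internal states?*

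In this work, the receiver is a clocked machine with read-only transition tables, and only its rewritable memory is counted. We obtain two results for the channel of [1].

First, the scale $n\log n$ appears at about $\log n$ states. The capacity in this scale is zero with $o(\log n)$ states, and it is at least $\frac13$ as soon as $S/\log n\to\infty$. It then grows linearly in $\log S/\log n$ and reaches $\frac12$ at $S=\sqrt n$. No randomness is needed at either terminal.

Second, a fixed number of states leads to the scale $n\log\log n$. A deterministic receiver with one bit of memory already identifies $(\log n)^{n-o(n)}$ messages. If the tables may be drawn at random, each further state raises the capacity by exactly one, so that it equals $S-1$. For the peak-limited Gaussian channel the corresponding value is $S-\frac32$. Finite memory thus separates two channels whose unrestricted DI capacities agree.

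The proofs connect DI with the *coin problem* of complexity theory, in which a small machine has to detect the bias of identically distributed coins. An identification decoder has a harder task. It faces super-exponentially many alternatives, whose letters deviate in both directions and in unknown slots. We construct a codebook in which every wrong codeword produces a bias of one known sign in one of a few statistics. We then amplify this bias wherever it is located. For the converse, we sharpen the letter-wise ratio criterion of [1].

Section II gives the model, and Section III reviews earlier work. Section IV states and proves the results. Section V concludes.

## II. Definitions

### A. Notation

We write $[\![n]\!]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,\dots\}$. Logarithms are to base 2, except for $\ln$, and $H_2$ is the binary entropy function. A *sign* is a random variable with values $\pm1$. It is *fair* if its mean is zero. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on any parameter that is held fixed as $n\to\infty$.

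### B. Poisson Channel

The channel is memoryless, with dark current $\lambda>0$ and law
$$W(y|x)=e^{-(\lambda+x)}\frac{(\lambda+x)^y}{y!},\qquad y\in\mathbb N_0 .$$
Codewords must satisfy
$$0<x_t\le P_{\max}\quad\text{for all } t,\qquad \frac1n\sum_{t=1}^n x_t\le P_{\rm avg}, \tag{1}$$
where $0<P_{\max},P_{\rm avg}<\infty$. Put $A=\min(P_{\max},P_{\rm avg})$. All our constructions use letters in $[A/2,A]$, so they satisfy (1).

### C. Coding With a Finite-State Receiver

**Definition 1.** A *deterministic $S$-state decoder* consists of an initial state $\sigma_0\in[\![S]\!]$, tables $\phi_t:[\![S]\!]\times\mathbb N_0\to[\![S]\!]$ for $t\in[\![n]\!]$, and a set of accepting states. It computes $\sigma_t=\phi_t(\sigma_{t-1},Y_t)$ and accepts if $\sigma_n$ is accepting.

A *randomized $S$-state decoder* is a deterministic one drawn at random before the transmission, independently of the transmitted message and of the channel. The outcome of the draw is not counted as memory, and the encoder does not see it.

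**Definition 2.** An *$(L,n,S,\lambda_1,\lambda_2)$ DI code* consists of codewords $\mathbf u_1,\dots,\mathbf u_L$ satisfying (1) and one $S$-state decoder for each message, such that for all $i\ne j$,
$$P_{e,1}(j)=\Pr(\text{decoder } j\text{ rejects}\mid \mathbf u_j)\le\lambda_1,$$
$$P_{e,2}(i,j)=\Pr(\text{decoder } j\text{ accepts}\mid \mathbf u_i)\le\lambda_2 .$$

Throughout, $\lambda_1,\lambda_2>0$ are fixed and $\lambda_1+\lambda_2<1$. Let $L_{\rm det}(n,S)\le L_{\rm ran}(n,S)$ be the largest code sizes with deterministic and with randomized decoders. The capacity in the scale $2^{\alpha(n)R}$ is $\liminf_n \log L/\alpha(n)$. None of the capacity values or bounds below depends on $\lambda_1,\lambda_2$.

## III. Previous Contributions

### A. Unrestricted Receivers

In the scale $2^{(n\log n)R}$, the bounds $\frac14$ and $\frac32$ on the Poisson DI capacity were given in [1]. The upper bound rests on a lemma stating that any two codewords have a slot in which the ratio of their intensities differs from one by roughly $1/n$ or more. Colomer, Deppe, Boche and Winter lowered the upper bound to $\frac12$ [4]. Building on the galaxy codes of [5], they later attained $\frac12$, first for the Gaussian channel [6] and then for the Bernoulli and Poisson channels [7]. Their codewords are arranged in layers on nested spheres, and the decoder checks one real-valued projection per layer.

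We take the idea of one linear test per layer from [5]–[7], and the idea of a separate outer code for each layer from multilevel coding [14]. We know of no earlier work on DI under a constraint on the receiver's memory.

### B. Testing With Finite Memory

Hypothesis testing with time-varying finite-state machines goes back to Cover [8]; see [9] for a survey. Cover showed that a two-state machine can exploit rare observations with extreme likelihood ratios. We use rare large counts in the same spirit.

For the coin problem with a fixed number $S$ of states, the smallest detectable bias has order $(\log n)^{-(S-2)}$. This is due to Brody and Verbin [10] and, with the sharp exponent, to Steinberger [11]. The corresponding bound on first-order Fourier coefficients is in [12]. The matching machines evaluate AND–OR trees, a classical means of amplification [16].

Braverman, Garg and Zamir [13] proved that a bias $n^{-c}$ can be detected with $O(\log n)$ states if $c<\frac13$, and that it needs polynomially many states if $c>\frac13$. Our Lemma 4 follows their idea of evaluating a recursive majority without a stack. It is adapted to inputs with unequal biases. Lemma 5 collects coin-problem bounds in the form that we need. We prove it for completeness and claim no novelty for it.

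## IV. Main Results

**Theorem 1 (Growing memory).** Let $S_n\ge2$, and let $L$ denote either $L_{\rm det}$ or $L_{\rm ran}$. Then
$$\lim_{n\to\infty}\frac{\log L(n,S_n)}{n\log n}=
\begin{cases}
0 & \text{if } S_n=o(\log n),\\[4pt]
\min\left\{\dfrac{1+s}{3},\dfrac12\right\} & \text{if } \dfrac{S_n}{\log n}\to\infty \text{ and } \dfrac{\log S_n}{\log n}\to s\in[0,\infty].
\end{cases}$$

**Theorem 2 (Fixed memory).** For every fixed $S\ge2$,
$$\log L_{\rm ran}(n,S)=(S-1)\,n\log\log n-n\log\log\log n+O(n), \tag{2}$$
$$\log L_{\rm det}(n,S)\ge n\log\log n-2n\log\log\log n-O(n). \tag{3}$$
Hence, in the scale $2^{(n\log\log n)R}$, the capacity with randomized decoders is $S-1$. With deterministic decoders it lies in $[1,S-1]$, and it equals $1$ for $S=2$.

Section IV-A constructs a codebook that both theorems use. Sections IV-B and IV-C prove achievability, and Section IV-D proves the converses. Parameters introduced within a proof are local to it.

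### A. A Multilevel Codebook

Split $[\![Nb]\!]$ into $N$ consecutive *blocks* of length $b$. Given integers $q_1,\dots,q_k\ge1$, define
$$B_0=B_1=1,\qquad B_{l+1}=(q_l+1)B_l\quad(1\le l\le k),\qquad B=B_{k+1}.$$
A *digit array* $\mathbf d$ has entries $d_{l,t}\in\{0,\dots,q_l-1\}$, for $l\in[\![k]\!]$ and $t\in[\![Nb]\!]$. It represents the numbers
$$z_t=\frac1B\sum_{l=1}^k d_{l,t}B_l\in[0,1).$$
One digit value is left unused at each level. This gap makes the bias in (5) below one-sided.

**Lemma 3.** Let $\theta_1,\dots,\theta_k\in(0,\frac12]$. There is a set $\mathcal C$ of digit arrays with
$$\log|\mathcal C|\ge Nb\sum_{l=1}^k\big[(1-\theta_l)\log q_l-H_2(\theta_l)\big]-3kN\log(bB^2) \tag{4}$$
and with the following property. For distinct $\mathbf d,\mathbf d'\in\mathcal C$, there are a level $l$ and numbers $\rho_I\in[0,1]$, one for each block $I$, whose average is at least $\theta_l$, such that in every block
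$$\sum_{t\in I}z_t=\sum_{t\in I}z'_t,\qquad \frac1b\sum_{t\in I}\frac{d_{l,t}}{q_l}(z_t-z'_t)\ge\beta_l\rho_I,\qquad\text{where }\beta_l=\frac{B_{l-1}}{2q_lB}. \tag{5}$$

*Proof.* Let $r_{l,t}=\sum_{i<l}d_{i,t}B_i$. By induction on $l$, we have $0\le r_{l,t}\le B_l-B_{l-1}$.

A Hamming ball of radius $\theta_lNb$ in $\{0,\dots,q_l-1\}^{Nb}$ has at most $(2^{H_2(\theta_l)}q_l^{\theta_l})^{Nb}$ points. With at most that many colors, we can greedily color the possible $l$th rows so that distinct rows of equal color differ in more than $\theta_lNb$ places.

Classify the arrays by the colors of their $k$ rows and by the three sums
$$\sum_{t\in I}d_{l,t},\qquad \sum_{t\in I}d_{l,t}^2,\qquad \sum_{t\in I}d_{l,t}r_{l,t}$$
for all $l$ and $I$. Each sum is an integer in $[0,bB^2)$. A largest class $\mathcal C$ therefore satisfies (4). The first sum gives the equality in (5).

Given $\mathbf d\ne\mathbf d'$ in $\mathcal C$, let $l$ be the largest index at which their rows differ. Let $\rho_I$ be the fraction of places in $I$ where these two rows differ. The average of the $\rho_I$ is at least $\theta_l$ by the coloring. Drop the indices $l,t$, sum over $t\in I$, and put $c=(B_l-B_{l-1})/2$. Since the three sums agree for $\mathbf d$ and $\mathbf d'$,
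$$\begin{aligned}
B\sum d(z-z')&=B_l\sum d(d-d')+\sum d(r-r')\\
&=\frac{B_l}2\sum(d-d')^2+\sum(d'-d)(r'-c)\\
&\ge\Big(\frac{B_l}2-c\Big)\sum|d-d'|\;\ge\;\frac{B_{l-1}}2\,b\rho_I .
\end{aligned}$$
The first inequality uses $|r'-c|\le c$ and the fact that $d-d'$ is an integer. ∎

### B. Achievability Proof for Theorem 1

Only the second case of the theorem needs a construction. We first build a decoder that makes *random moves*, that is, transitions which read no input and use fresh randomness. We remove these moves at the end. The main component is an amplifier that responds to the average bias of its inputs, however that bias is distributed.

**Lemma 4.** Let $K>40$, $K_0\ge1$ and $h\ge0$ be integers, and put $G_h=\frac{K_0}4\left(\frac K{40}\right)^h$. There is a time-varying machine with $O(K_0+hK)$ states that reads $K_0^2K^{3h}$ independent signs, outputs a sign, and has the following properties.

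1. If the inputs are fair, so is the output.
2. Let $0\le\beta\le1/(K^2G_h)$, and let $\rho_i\in[0,1]$ have average $\bar\rho$. If the $i$th input has mean at least $\beta\rho_i$ for every $i$, then the output has mean at least $G_h\beta\bar\rho$.
3. Random moves occur at fixed times, and their number is at most twice the number of inputs. In each of them, a state has at most $2K$ possible successors.

*Proof.* We use walks with steps $\pm1$ and two absorbing barriers. Two such walks with a common starting point keep the same parity until absorption, so they cannot cross without meeting. By coupling, lowering the mean of a step at any time and position cannot raise the mean final position. We may therefore replace step means by lower bounds on them.

*The case $h=0$.* Start at $0$, use the $K_0^2$ inputs as steps, and absorb at $\pm3K_0$. If the final position is $X$, output a sign with mean $X/(3K_0)$.

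Take the step means to be $\beta\rho_i\le1/K_0$. Their sum is at most $K_0$, so absorption requires a centered partial sum of absolute value at least $2K_0$. By Kolmogorov's inequality, this has probability at most $\frac14$. Hence $\mathbb EX\ge\frac34K_0^2\beta\bar\rho$, which gives property 2.

*From $h-1$ to $h$.* Use a walk absorbed at $\pm2K$. It starts at an even position $a$ with $|a|<2K$, chosen with probability $Z^{-1}\cos\frac{\pi a}{4K}$. The normalizing constant satisfies $Z\le2K$. The walk runs for rounds $i=0,\dots,K^2-1$. Each round consists of $K$ consecutive *windows* of $K_0^2K^{3(h-1)}$ inputs. One window is assigned to each position $a\in(-K,K]$ with $a\equiv i \pmod 2$.

At the start of a round, an unabsorbed walker outside $(-K,K]$ takes a fair step. A walker at an assigned position $a$ waits for its window, runs the machine of depth $h-1$ on that window, and moves to $a$ plus the output. After a step the walker has the other parity, so it does not move again in that round. If the final position is $X$, the machine outputs a sign with mean $X/(2K)$.

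While the inner machine runs, the position $a$ is determined by the clock and need not be stored. Each level therefore *adds* only $O(K)$ states.

If all steps are fair, the probability of being at $a$ at the start of round $i$, for $|a|<2K$ and $a\equiv i\pmod 2$, is
$$Z^{-1}\cos^i\Big(\frac{\pi}{4K}\Big)\cos\frac{\pi a}{4K}.$$
For an assigned position, this is at least $\frac1{2K}\big(1-\frac{\pi^2}{32}\big)\frac1{\sqrt2}\ge\frac1{5K}$.

Under the hypothesis of property 2, induction lets us take the step mean in window $w$ to be $\epsilon_w=G_{h-1}\beta\bar\rho_w\le K^{-2}$, where $\bar\rho_w$ is the average over that window. Every path then has at least $(1-K^{-2})^{K^2}\ge\frac14$ times its fair probability. Each of the $K^3$ windows is thus used with probability at least $1/(20K)$. The starting position has mean zero, so
$$\frac{\mathbb EX}{2K}\ge\frac1{40K^2}\sum_w\epsilon_w=\frac K{40}G_{h-1}\beta\bar\rho=G_h\beta\bar\rho .$$

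Property 1 holds because fair walks are martingales. The number $R_h$ of random moves satisfies $R_0=1$ and $R_h=K^3R_{h-1}+K^2+2$. Hence $R_h\le2K^{3h}$, which gives property 3. ∎

#### Codebook construction

Fix $\theta\in(0,\frac12)$ and integers $k\ge1$ and $K>40$. If $s=0$, put $s'=0$. Otherwise fix $0<s'<\min(s,\frac12)$. Fix an integer $J$ with
$$\frac{4k^3K^4}{\theta^2J}\le\frac12\min(\lambda_1,\lambda_2). \tag{6}$$
Put $K_0=\lceil n^{s'}\rceil$ and $p_0=e^{-\lambda-A}$. Let $\nu=\Theta(\log n)$ be the least integer with $\max(p_0,1-p_0)^\nu\le n^{-2}$.

For large $n$, let $h\ge0$ be the largest integer for which $N=JK_0^2K^{3h}$ is at most $\theta n/(6\nu)$. Put $b=\lfloor n/N\rfloor-5\nu$. Then
$$b=\Theta(\log n),\qquad Nb\ge(1-\theta)n,\qquad 3h\log K=(1-2s')\log n-O(\log\log n). \tag{7}$$
Group the $N$ blocks into $J$ consecutive *frames* of $K_0^2K^{3h}$ blocks each.

Put $\kappa=e^{-\lambda-A/2}-e^{-\lambda-A}$, and let $q$ be the largest integer with $2(q+1)^{k+1}\le\kappa K^2G_h$. The messages are the arrays of Lemma 3 with $q_l=q$ and $\theta_l=\theta$ for all $l$. This choice ensures
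$$\kappa\beta_l\ge\frac1{K^2G_h}\quad\text{for all } l. \tag{8}$$
We have $\log q=\frac1{k+1}\log G_h-O(1)$, and the last term of (4) is $O(n)$. By (4) and (7),
$$\liminf_{n\to\infty}\frac{\log|\mathcal C|}{n\log n}\ge(1-\theta)^2\frac k{k+1}\left[s'+\frac{1-2s'}3\Big(1-\frac{\log40}{\log K}\Big)\right].$$
The right side tends to $\min\{\frac{1+s}3,\frac12\}$ as $\theta\to0$, $k,K\to\infty$ and $s'\to\min(s,\frac12)$.

#### Encoding

There are $Nb$ data slots. In the $t$th of them, send the letter $x_t\in[A/2,A]$ for which
$$\Pr(Y_t\ge1)=\mu_t:=1-e^{-\lambda-A/2}+\kappa z_t .$$
The remaining slots, at least $5\nu N$ in number, are *pilots* and carry the letter $A$. Their positions are specified below and do not depend on the message.

#### Decoding

The decoder for the array $\mathbf d$ keeps tallies $\Sigma_1,\dots,\Sigma_k$, initially zero. At the start of each frame, it draws a level $l$ uniformly from $[\![k]\!]$. In each block of the frame, it draws a slot $\tau$ uniformly and records whether $Y_\tau\ge1$. At the end of the block, it generates a sign with conditional mean
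$$\frac{d_{l,\tau}}q\big(\mu_\tau-\mathbf 1\{Y_\tau\ge1\}\big)\in[-1,1].$$
The signs of the frame are fed to the machine of Lemma 4, whose output is added to $\Sigma_l$. The decoder accepts if every final tally is less than $\eta=J\theta/(2kK^2)$.

The level and the tallies take a bounded number of values. The slot $\tau$ and the recorded bit are needed only while the innermost walk is running. The number of states is therefore $O(h+K_0b)=O(K_0\log n)$. There are at most $5N$ random moves, all at fixed times at block boundaries.

#### Error analysis

Suppose that $\mathbf d'$ is sent. Given the level $l$, the block signs of a frame are independent, with means
$$\frac\kappa b\sum_{t\in I}\frac{d_{l,t}}q(z_t-z'_t).$$
The frames are independent, so each tally has variance at most $J$.

If $\mathbf d'=\mathbf d$, every tally has mean zero. Chebyshev's inequality and the union bound give $P_{e,1}\le kJ/\eta^2$.

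If $\mathbf d'\ne\mathbf d$, take the level $l$ from Lemma 3. By (5) and (8), Lemma 4 applies with $\beta=1/(K^2G_h)$ to every frame that draws $l$. Hence $\mathbb E\Sigma_l\ge J\theta/(kK^2)=2\eta$, and $P_{e,2}\le J/\eta^2$.

By (6), both error probabilities are at most $\frac12\min(\lambda_1,\lambda_2)$.

#### Removing the random moves

Insert $\nu$ pilots at the time of each random move, and put any unused pilots at the end. We simulate the move by the interval algorithm [15].

Start with the interval $[0,1)$. At each pilot, split the current interval in the ratio $p_0:1-p_0$. Keep the first part if the count is zero, and the second part otherwise. Each interval is reached with probability equal to its length, and the final length is at most $n^{-2}$.

For a state with $r$ possible successors, cut $[0,1)$ into $r$ pieces whose lengths are the transition probabilities. Select a successor as soon as the current interval lies inside its piece. An undecided interval has a cut point in its interior, so at most $r-1$ intervals are undecided at any depth. If the final interval is undecided, select the first successor. The simulated move is within total variation distance $rn^{-2}$ of the true one.

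When $\tau$ is drawn, $O(K_0)$ states have $b$ successors each. In all other cases, a state has $O(1)$ successors. Storing the undecided intervals therefore keeps the number of states at $O(K_0\log n)$, which is at most $S_n$ for large $n$. The error probabilities change by $O(Nb\,n^{-2})=o(1)$. The decoder is now deterministic, and achievability in Theorem 1 follows. ∎

### C. Achievability Proof for Theorem 2

The probability of a rare large count varies by a factor of $2^{\Theta(\log n/\log\log n)}$ as the input ranges over $[A/2,A]$. We treat this probability as a floating-point number. Two states suffice to check its exponent. Each further state checks about $\log\log n$ more bits of its mantissa.

#### Codebook construction for the exponents

Fix a large integer $D$. For any integers $Q,n'\ge1$, there is a set $\mathcal E\subseteq\{0,\dots,Q-1\}^{n'}$ with
$$|\mathcal E|\ge\frac{Q^{n'}}{n'Q\,2^{(2D+2)n'}},\qquad \sum_{t:\,e'_t>e_t}2^{e'_t-e_t}\ge Dn'\quad\text{for all distinct }\mathbf e,\mathbf e'\in\mathcal E. \tag{9}$$
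To see this, restrict to the most frequent coordinate sum, and select vectors greedily at mutual $\ell_1$-distance at least $2Dn'$. An $\ell_1$-ball of this radius contains at most $2^{n'}\binom{(2D+1)n'}{n'}\le2^{(2D+2)n'}$ integer points, which gives the size bound. Equal sums give $\sum_t(e'_t-e_t)_+\ge Dn'$, which implies the second bound.

We will repeatedly use the following fact. If independent events have total probability $u$, then the probability that none of them occurs is at most $e^{-u}$.

#### A deterministic two-state decoder

We first prove (3). Let $\overline W(m|x)=\sum_{y\ge m}W(y|x)$. For large $m$, uniformly in $x\in[A/2,A]$,
$$W(m|x)\le\overline W(m|x)\le2W(m|x),\qquad 2\le\frac{\overline W(m|x)}{\overline W(m+1|x)}=O(m),\qquad \frac{W(m|A)}{W(m|A/2)}=2^{\Theta(m)}. \tag{10}$$

Let $m_0=\Theta(\log n/\log\log n)$ be the least integer with $\overline W(m_0|A/2)\le\lambda_1/n$. By (10), $\overline W(m_0-1|A)\ge2^{\Omega(m_0)}\lambda_1/n$. Each increment of $m$ up to $2m_0$ divides $\overline W(m|A)$ by at most $O(m_0)$. Hence there is $Q=\Theta(m_0/\log m_0)$ such that
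$$\overline W(m_0+e\,|\,A/2)\le\frac{\lambda_1}n\le\overline W(m_0+e\,|\,A)\qquad\text{for }e=0,\dots,Q-1 .$$
By continuity, for each such $e$ there is a letter $x^{(e)}\in[A/2,A]$ with $\overline W(m_0+e|x^{(e)})=\lambda_1/n$.

Take $\mathcal E$ with $n'=n$, and encode $\mathbf e$ as $(x^{(e_1)},\dots,x^{(e_n)})$. Its decoder enters an absorbing reject state as soon as $Y_t\ge m_0+e_t$, and otherwise accepts. The union bound gives $P_{e,1}\le\lambda_1$.

If $\mathbf e'\ne\mathbf e$ is sent, then by (10) a slot with $e'_t>e_t$ causes rejection with probability at least $2^{e'_t-e_t}\lambda_1/n$. By (9), $P_{e,2}\le\exp(-D\lambda_1)\le\lambda_2$ for large $D$. Finally, $\log|\mathcal E|\ge n\log Q-O(n)$, which is (3).

#### Codebook construction for randomized decoders

We turn to the lower bound in (2). Let $m$ be the largest integer with
$$g_0:=W(m|A/2)\ge n^{-1/(4S)},$$
and now put $Q=\lfloor\log(W(m|A)/g_0)\rfloor$. Both $m$ and $Q$ are $\Theta(\log n/\log\log n)$.

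If $S=2$, the message set is $\mathcal E$ with $n'=n$, and we set all $z_t=0$.

If $S\ge3$, put $h=S-2$ and $M=\lceil n^{1/(2S)}\rceil$. Let $p\in(0,1)$ solve $(1-p)^M=p$, so that $Mp\sim\ln M$. Define
$$G=\frac{Mp}2=\Theta(\log n),\qquad J=\Big\lfloor\frac{\lambda_1}{2p}\Big\rfloor,\qquad N=JM^h,\qquad b=\Big\lfloor\frac nN\Big\rfloor,\qquad n'=Nb .$$
For large $n$, we have $\lambda_1/4\le Jp\le\lambda_1/2$, $N=O(\sqrt n)$ and $n'=n-O(\sqrt n)$. Group the blocks into $J$ frames of $M^h$ blocks each.

Let $k$ be the largest integer with $2\prod_{l<k}(2^l+1)\le G^h/D$. Apply Lemma 3 with
$$\theta_l=2^{-l},\qquad q_l=2^l\ \ (l<k),\qquad q_k=\min\Big\{2^k,\Big\lfloor\frac{G^h}{DB_k}\Big\rfloor-1\Big\}.$$
Then $G^h/(2D)\le B\le G^h/D$ and $k=O(\sqrt{\log G})$. Moreover, $B/\prod_l q_l\le2\prod_{l\ge1}(1+2^{-l})<\infty$, and $\sum_l[\theta_l\log q_l+H_2(\theta_l)]=O(1)$. Therefore (4) gives
$$\log|\mathcal C|\ge(S-2)\,n\log\log n-O(n).$$
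The message set is $\mathcal E\times\mathcal C$. In both cases, (9) shows that the message set has the size required by (2).

#### Encoding

For the message $(\mathbf e,\mathbf d)$ and for $t\le n'$, send a letter $x_t\in[A/2,A]$ with
$$W(m|x_t)=g_0\,2^{e_t}(1+z_t).$$
Such a letter exists by continuity, since $1\le2^{e_t}(1+z_t)<2^Q$. Later slots carry $A$ and are ignored.

#### Decoding

The decoder for $(\mathbf e,\mathbf d)$ runs two tests and rejects if either of them raises an alarm. All its random choices are made in advance and written into its tables.

*Exponent test.* Mark each slot $t\le n'$ independently with probability $\lambda_1/(4n'g_02^{e_t})$, which is less than one for large $n$. Raise an alarm if $Y_t=m$ in a marked slot.

*Mantissa test, for $S\ge3$ only.* Independently for each frame, draw a level in $[\![k]\!]$, giving level $l$ probability at least $2^{-l}$. For each block $I$ of the frame and each $t\in I$, put
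$$w_t=2-(-1)^h\frac{d_{l,t}}{q_l}\in[1,3],\qquad \gamma_I=\frac{p}{\frac1b\sum_{t\in I}w_t(1+z_t)}\in\Big[\frac p6,p\Big].$$
Independently in each block, select at most one slot, choosing $t$ with probability $\gamma_Iw_t/(bg_02^{e_t})$. These probabilities sum to at most $3p/g_0=o(1)$. The *bit* of the block is $1$ if a slot is selected and its count equals $m$, and it is $0$ otherwise.

Place the bits of a frame, in order, at the leaves of a complete $M$-ary tree of height $h$. Each inner node is a NOR gate, which outputs $1$ exactly when all its inputs are $0$. Raise an alarm if the root outputs $1$.

*Number of states.* At any time, one gate at each height is being evaluated. The decoder stores the largest height $i\in[\![h]\!]$ at which the current gate has already received a $1$, or stores $0$ if there is no such height. This is enough. The gate at height $i$ will output $0$ whatever happens below it, and the current gates above it have received only zeros. When gates are completed, their outputs and the new state are thus determined by the old state and the clock. The two tests share one absorbing reject state, so there are $h+2=S$ states. For $S=2$, the exponent test alone uses two states.

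#### Error analysis

Suppose that $(\mathbf e',\mathbf d')$ is sent. The slots raise exponent alarms independently, with probabilities
$$\frac{\lambda_1}{4n'}\,2^{e'_t-e_t}(1+z'_t). \tag{11}$$
If $\mathbf e'=\mathbf e$, then given the level $l$, the block bits of a frame are independent. By the equality in (5), the bit of block $I$ equals $1$ with probability
$$\frac{\gamma_I}b\sum_{t\in I}w_t(1+z'_t)=p+(-1)^h\frac{\gamma_I}b\sum_{t\in I}\frac{d_{l,t}}{q_l}(z_t-z'_t). \tag{12}$$

*Correct message.* The probabilities (11) sum to at most $\lambda_1/2$. Every leaf equals $1$ with probability $p$. Since $(1-p)^M=p$, the same holds for every gate. Hence $P_{e,1}\le\lambda_1/2+Jp\le\lambda_1$.

*Wrong exponents.* If $\mathbf e'\ne\mathbf e$, then (9) and (11) give $P_{e,2}\le\exp(-D\lambda_1/4)\le\lambda_2$ for large $D$.

*Correct exponents and wrong mantissas.* Take $l$ and $\rho_I$ from Lemma 3, and consider a frame that draws $l$. A gate whose independent inputs have probabilities $p_1,\dots,p_M$ outputs $1$ with probability
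$$p_{\rm out}=p\prod_{i=1}^M\Big(1-\frac{p_i-p}{1-p}\Big).$$
For numbers $\epsilon_i\ge0$ with average $\bar\epsilon$, it follows that
$$p_i\le p(1-\epsilon_i)\ \text{ for all } i\quad\Longrightarrow\quad p_{\rm out}\ge p(1+G\bar\epsilon), \tag{13}$$
$$p_i\ge p(1+\epsilon_i)\ \text{ for all } i,\ \text{ and }\ 2G\bar\epsilon\le1\quad\Longrightarrow\quad p_{\rm out}\le p\exp(-2G\bar\epsilon)\le p(1-G\bar\epsilon). \tag{14}$$

Put $\beta=\min\{\beta_l/6,\ G^{1-h}/2\}$. By (5) and (12), the probability at leaf $I$ deviates from $p$ by at least $p\beta\rho_I$. The deviation is upward if $h$ is even and downward if $h$ is odd.

Apply (13) and (14) alternately up the tree. The root uses (13). Implication (14) is used only at heights $i\le h-1$, where $2G\bar\epsilon\le2G^i\beta\le1$. The root therefore equals $1$ with probability at least $pG^h\beta\bar\rho$, where $\bar\rho$ is the average of $\rho_I$ over the frame.

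The frames are independent, and their alarm probabilities sum to at least
$$2^{-l}Jp\,G^h\beta\,\theta_l\ \ge\ \frac{\lambda_1}4\min\Big\{\frac D{12}\,8^{-l}B_{l-1},\ \frac G2\,4^{-k}\Big\}.$$
Here $8^{-l}B_{l-1}\ge2^{(l-1)(l-2)/2-3l}\ge2^{-9}$ for every $l$. Also $4^{-k}G\to\infty$, because $k=O(\sqrt{\log G})$. For a large constant $D$ and all large $n$, the sum exceeds $\ln(1/\lambda_2)$, and so $P_{e,2}\le\lambda_2$. ∎

### D. Upper Bounds (Converse Proof for Theorems 1 and 2)

We bound how quickly the acceptance probability of a decoder can change with the codeword. Let $\xi_1,\dots,\xi_n$ be independent fair signs, and define
$$F(n,S)=\max_f\sum_{t=1}^n\big|\mathbb E[\xi_tf(\boldsymbol\xi)]\big| .$$
The maximum is over the functions $f:\{\pm1\}^n\to\{0,1\}$ computed by deterministic $S$-state machines as in Definition 1, with signs in place of counts. Note that $F$ is nondecreasing in $n$ and that $F(n,S)\le n$.

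**Lemma 5** (cf. [10]–[13]). For $n,S\ge2$:

- (a) $F(n,S)\le\frac12\min\{\sqrt n,\ (nS)^{1/3}\}$.
- (b) $F(n,S)\le(\log n+3)^{S-2}$.
- (c) For each $\alpha\in(0,1)$, there is $c_\alpha$, depending only on $\alpha$, with $F(n,S)\le c_\alpha^S\,n^\alpha$.

*Proof.* Let $V_t(a)$ be the acceptance probability when the machine continues from state $a$ after time $t$. Put
$$\pi_t(a)=\Pr(\sigma_{t-1}=a),\qquad \Delta_t(a)=\tfrac12\big|V_t(\phi_t(a,1))-V_t(\phi_t(a,-1))\big| .$$
Then
$$|\mathbb E[\xi_tf]|\le\sum_a\pi_t(a)\Delta_t(a). \tag{15}$$

*Part (a).* Sums here run over all $nS$ pairs $(t,a)$. The process $X_t=V_t(\sigma_t)$ is a martingale ending at $f$, so $\sum\pi\Delta^2=\operatorname{var}f\le\frac14$. Since $\sum\pi=n$, the Cauchy–Schwarz inequality gives $\sum\pi\Delta\le\frac12\sqrt n$.

Let $X'_t$ come from an independent run. Then $|X_t-X'_t|$ is a submartingale. When both runs are in state $a$ at time $t-1$, its expected increment is $\Delta_t(a)$. Hence $\sum\pi^2\Delta\le\mathbb E|X_n-X'_n|\le\frac12$. Hölder's inequality gives
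$$\sum\pi\Delta\le(nS)^{1/3}\Big(\sum\pi^2\Delta\Big)^{1/3}\Big(\sum\pi\Delta^2\Big)^{1/3}\le\tfrac12(nS)^{1/3}.$$

*Two states.* Let $\delta_t=|V_t(1)-V_t(2)|$. It is nondecreasing in $t$, because each value of $V_{t-1}$ is an average of values of $V_t$. If $\Delta_t(a)>0$, then $\Delta_t(a)=\delta_t/2$ and $V_{t-1}(a)$ is the midpoint of $V_t(1)$ and $V_t(2)$. In that case $\delta_{t-1}\le\delta_t/2$. Thus $\Delta_t(a)\le\delta_t-\delta_{t-1}$ always holds, and summing (15) gives $F(n,2)\le1$.

*A recursion for $S\ge3$.* Take a machine attaining $F(n,S)$. At each time $t$, rank the states by $V_t$, breaking ties arbitrarily. Where necessary, swap the two transitions out of a state, so that $+1$ never leads to the lower-ranked successor. This preserves $\pi$ and $V$, and it turns (15) into an equality. The machine therefore remains optimal.

If $\phi_t(\cdot,1)$ and $\phi_t(\cdot,-1)$ are both bijections, then summing ranks shows that they coincide. Such a step ignores its sign and can be merged into a neighboring step. We may thus assume that each of the at most $n$ steps has a value $\xi_t^*$ for which $\phi_t(\cdot,\xi_t^*)$ is not onto.

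Fix an integer $g\ge2$ and a residue class $\mathcal T$ of times modulo $g$, and condition on the signs outside $\mathcal T$. Call $t\in\mathcal T$ *bad* if $t>g$ and none of the $g-1$ preceding signs takes its starred value. Call it *good* otherwise. Let $N_{\mathcal T}<n$ be the number of bad times.

Just before a good time, the state lies in a set of at most $S-1$ states, determined by the signs outside $\mathcal T$. If we also fix the bad signs, then $f$ is computed from the good signs with $S-1$ states. Indeed, after the last good sign only the binary answer has to be kept, and $S-1\ge2$. If we fix the good signs instead, then $f$ is computed from $N_{\mathcal T}$ signs with $S$ states.

By the triangle inequality, $|\mathbb E[\xi_tf]|$ is at most the average of its conditional versions. Summing over the $g$ classes gives
$$F(n,S)\le gF(n,S-1)+\sum_{\mathcal T}\mathbb E\,F(N_{\mathcal T},S),\qquad \sum_{\mathcal T}\mathbb EN_{\mathcal T}\le n2^{1-g}. \tag{16}$$

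*Part (b).* Take $g=\lceil\log n\rceil+1$. Then (16) gives $F(n,S)\le gF(n,S-1)+1$, and hence $F(n,S)\le(g+1)^{S-2}$.

*Part (c).* Choose $g$ with $g2^{(1-g)\alpha}\le\frac12$. We prove $F(n,S)\le(2g)^Sn^\alpha$ for all $n\ge0$, by induction on $S$ and then on $n$. The cases $S=2$ and $n\le1$ are clear. By (16) and Jensen's inequality,
$$F(n,S)\le g(2g)^{S-1}n^\alpha+g(2g)^S\big(n2^{1-g}\big)^\alpha\le(2g)^Sn^\alpha .$$
∎

The next lemma is the finite-state counterpart of the letter-wise ratio lemma of [1].

**Lemma 6.** There is an integer $m=O(\log n/\log\log n)$, independent of $S$, with the following property. In every $(L,n,S,\lambda_1,\lambda_2)$ DI code with randomized decoders, all $i\ne j$ satisfy
$$\max_t\left|\ln\frac{\lambda+u_{i,t}}{\lambda+u_{j,t}}\right|\ge\frac{1-\lambda_1-\lambda_2}{mF(n,S)+1}. \tag{17}$$

*Proof.* Let $m\ge1$ be the least integer with $(\lambda+P_{\max})^{m+1}/m!\le1/n$. By Stirling's formula, $m=O(\log n/\log\log n)$.

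Fix a deterministic decoder, and let $f(\mathbf Y)$ be the indicator that it accepts. Let $\psi(\mathbf v)=\mathbb Ef(\mathbf Y)$ when the intensities are $v_t\in[\lambda,\lambda+P_{\max}]$. Differentiating the channel law gives
$$\frac{\partial\psi}{\partial\ln v_t}=\operatorname{cov}(Y_t,f).$$
Put $\tilde Y_t=\min(Y_t,m)$. Since $Y_t-\tilde Y_t\ge0$,
$$|\operatorname{cov}(Y_t-\tilde Y_t,f)|\le\mathbb E[Y_t-\tilde Y_t]\le v_t\Pr(Y_t\ge m)\le\frac{v_t^{m+1}}{m!}\le\frac1n .$$

Given $\mathbf Y$, generate independent signs $\xi_t$ with means $(\tilde Y_t-\mathbb E\tilde Y_t)/m$. The pairs $(\xi_t,Y_t)$ are independent, each $\xi_t$ is fair, and $\operatorname{cov}(\tilde Y_t,f)=m\,\mathbb E[\xi_tf]$.

We can realize each $Y_t$ as a function of $\xi_t$ and an auxiliary variable $U_t$, with $\mathbf U$ independent of $\boldsymbol\xi$. For fixed $\mathbf U$, the decoder is an $S$-state machine that reads $\boldsymbol\xi$. Hence $\sum_t|\mathbb E[\xi_tf]|\le F(n,S)$, and
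$$\sum_{t=1}^n\left|\frac{\partial\psi}{\partial\ln v_t}\right|\le mF(n,S)+1 .$$

Integrating along a straight line in the coordinates $\ln v_t$ gives
$$|\psi(\mathbf v)-\psi(\mathbf v')|\le\big(mF(n,S)+1\big)\max_t|\ln(v_t/v'_t)| .$$
By averaging, the same bound holds for randomized decoders. The acceptance probabilities of decoder $j$ under $\mathbf u_j$ and under $\mathbf u_i$ differ by at least $1-\lambda_1-\lambda_2$. This proves (17). ∎

Cover $[\ln\lambda,\ln(\lambda+P_{\max})]$ by disjoint half-open intervals whose length is the right side of (17). Distinct codewords determine distinct sequences of $n$ such intervals. Therefore
$$\log L_{\rm ran}(n,S)\le n\log\big(mF(n,S)+1\big)+O(n), \tag{18}$$
uniformly in $S$.

With Lemma 5(a), (18) gives the upper bound $\min\{\frac{1+s}3,\frac12\}$ in Theorem 1. If $S_n=o(\log n)$, Lemma 5(c) bounds the upper limit in Theorem 1 by every $\alpha>0$, so the limit is zero. For fixed $S$, Lemma 5(b) gives $mF(n,S)+1=O\big((\log n)^{S-1}/\log\log n\big)$, which is the upper bound in (2). This completes the proofs of Theorems 1 and 2. ∎

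**Remark (Gaussian channel).** Consider $Y=x+Z$, with standard normal $Z$ and the peak constraint $0<x\le A$. The proof of (2) needs only two changes.

- For achievability, replace the event $\{Y=m\}$ by $\{Y\ge y_n\}$, where $\Pr(Y\ge y_n\mid A/2)=n^{-1/(4S)}$. Then $y_n=\Theta(\sqrt{\log n})$ and $Q=\Theta(\sqrt{\log n})$.
- For the converse, use $\partial\psi/\partial x_t=\operatorname{cov}(Y_t,f)$ and truncate $Y_t$ at $\pm O(\sqrt{\log n})$.

Hence, for this channel and fixed $S\ge2$,
$$\log L_{\rm ran}(n,S)=\Big(S-\frac32\Big)n\log\log n+O(n).$$

## V. Summary and Discussion

We have studied how the size of a DI code for the Poisson channel depends on the rewritable memory of a clocked receiver. The leading terms are as follows.

| Number of states | Decoders | Leading term of $\log L$ |
|---|---|---|
| $S=2$ | deterministic or randomized | $n\log\log n$ |
| fixed $S\ge3$ | randomized | $(S-1)\,n\log\log n$ |
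| $S=n^{s+o(1)}$ with $0\le s\le\frac12$, and $S/\log n\to\infty$ | deterministic or randomized | $\frac{1+s}3\,n\log n$ |
| $S\ge\sqrt n$ | deterministic or randomized | $\frac12\,n\log n$ |

Slightly more than $\log\log n$ bits of memory give two thirds of the unrestricted capacity. For the full capacity, $(\frac12+o(1))\log n$ bits are necessary and sufficient.

The dark current and the power constraints do not affect these leading terms. With fixed memory, the tail of the noise does. For randomized decoders, rare large counts contribute one unit of capacity on the Poisson channel, while the lighter Gaussian tail contributes half a unit. This gain relies on a receiver that is handed the complete count of each slot, as in the channel model of [1].

Two cases remain open. For $S=\Theta(\log n)$, we have not determined the capacity in the scale $n\log n$. For deterministic decoders with a fixed $S\ge3$, we have determined the scale, but the capacity is only known to lie between $1$ and $S-1$.
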